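# Linear $q^\star$-Realizability Suffices for Statistically Efficient Learning in Online RL with Low Gap Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns online reinforcement learning (RL) with $d$-dimensional features in Markov decision processes (MDPs) of horizon $H$. If the features represent the action-value function of every policy, polynomially many episodes are enough. If they represent only the optimal action-value function $q^\star$, exponentially many can be necessary. We show that the features need not represent any suboptimal policy, provided that the value functions span *some* low-dimensional space, which may be entirely unknown.

More generally, we introduce the *gap rank* $r$: the rank of the matrix that records the true suboptimality of one greedy policy's actions on the states visited by another. When $q^\star$ is linear, or merely its differences between actions, $\tilde O(r^2d^6H^4/\epsilon^2)$ episodes suffice to find an $\epsilon$-optimal policy, for any number of states and actions. A variant of the learner has regret $\tilde O(rd^3H^2\sqrt T)$ over $T$ episodes.

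The gap rank is small under linear $q^\pi$-realizability, linear Bellman completeness, low-rank transitions, and low Bellman rank of the linear class. It can equal one when the dimensions in all of these conditions are exponential. The proof rests on an elimination argument that uses a rank constraint known to hold only at the true parameter. The learner is not computationally efficient.

## 1 Introduction

A basic question about RL in large state spaces is how much a feature map must represent before learning becomes possible. Since acting optimally requires only $q^\star$, one would like it to be enough that $q^\star$ is linear in the features. This is false: the number of episodes required can be exponential (Weisz et al., 2021a; Wang et al., 2021).

A standard remedy is *linear $q^\pi$-realizability*, which asks the features to represent the action values of every policy. It permits efficient learning online (Weisz et al., 2023), and offline from trajectories with good coverage (Tkachuk et al., 2024). The latter authors name the strength of this assumption as a limitation, and point to the lower bounds for single-policy realizability as its justification.

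The assumption makes two separate demands. One is on the environment: its value functions must span a space of low dimension. The other is on the learner: it must be given features for that space, including the parts that describe only bad policies. Existing analyses use both. The lower bounds remove both, so they do not show which one matters. This raises the question:

> *Is online RL statistically efficient when the value functions of the MDP span a low-dimensional space, but the learner's features represent only $q^\star$?*

We prove that it is. The learner needs no description of that space and no class of candidates for it, only a bound on its dimension. In fact, we need much less than low dimension of all value functions. Our condition, low gap rank, involves only policies that depart from an optimal policy at a single stage. It also follows from Bellman completeness, which is incomparable to $q^\pi$-realizability, and from low Bellman rank. One learner therefore covers all of the positive online rows of Table 1, for linear classes.

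| Work | Protocol | Known features represent | Further assumption | Result |
|---|---|---|---|---|
| Weisz et al. (2021a); Wang et al. (2021) | online | $q^\star$ | none | ✗ |
| Zanette et al. (2020) | online | the backup of every linear function | none | ✓ |
| Jiang et al. (2017); Jin et al. (2021) | online | $q^\star$ | low Bellman rank | ✓ |
| Weisz et al. (2023) | online | $q^\pi$ for all $\pi$ | none | ✓ |
| Tkachuk et al. (2024); Zheng (2026) | offline | $q^\pi$ for all $\pi$ | concentrability, trajectories | ✓ |
| **This work** | online | **differences of $q^\star$ between actions** | **low gap rank** | ✓ |

*Table 1: ✓ denotes polynomial sample complexity and ✗ an exponential lower bound.*

## 2 Related Works

**Lower bounds:** Weisz et al. (2021a) show that linearity of $q^\star$ is insufficient even with a simulator. Wang et al. (2021) show that, online, it remains insufficient when suboptimal actions have constant gaps. Some structural condition is therefore unavoidable. Offline, Foster et al. (2022) rule out efficient learning from individual transitions. Jia et al. (2024) and Liu et al. (2026) give lower bounds for trajectory data when only the target or optimal policy is realizable. Karimi and Tan (2025) study realizability for a restricted set of policies and prove computational hardness.

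**Upper bounds:** Weisz et al. (2023) handle linear $q^\pi$-realizability by learning to skip states at which actions hardly matter. Tkachuk et al. (2024, 2026) carry this method to offline trajectories. Later work addresses computation: online with an oracle (Mhammedi, 2025), online with deterministic transitions (Ke et al., 2026), and offline in polynomial time (Zheng, 2026). All of these require known features for all policies. Linear Bellman completeness is treated by Zanette et al. (2020), and its computational side by Golowich and Moitra (2024a) and arXiv:2612.08768.

The closest results that need only $q^\star$-realizability are based on Bellman rank and its relatives (Jiang et al., 2017; Jin et al., 2021; Du et al., 2021). They restrict the Bellman errors of *every candidate* in the function class. Gap rank restricts only the true $q^\star$. Other tractable cases are deterministic systems (Wen and Van Roy, 2013) and linear $q^\star$ together with linear $v^\star$ (Du et al., 2021). We do not claim to subsume those two.

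**Techniques:** Optimism with elimination by average errors is due to Jiang et al. (2017). Modeling only differences between actions, and adding the modeled gaps back to the return, comes from dynamic treatment regimes (Murphy, 2003; Robins, 2004). Weisz et al. (2021b) also eliminate candidates by a nonlinear algebraic property of the true parameter, at a cost exponential in its degree. We use barycentric spanners (Awerbuch and Kleinberg, 2008), the potential argument for linear eluder dimension (Russo and Van Roy, 2013), and, in Lemma 1, an idea of Golowich and Moitra (2024b): differentiating the maximum over actions. To our knowledge, gap rank and the elimination bound in Lemma 4 are new.

## 3 Setting

Write $[k]=\{1,\dots,k\}$ and let $\|\cdot\|$ be the Euclidean norm. A matrix is *$\beta$-close to rank $r$* if it differs by at most $\beta$ in every entry from some matrix of rank at most $r$. Submatrices inherit this property.

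The MDP has a finite action set $\mathcal A$ and a finite state space split into stages $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, followed by a terminal state of value zero. Each transition advances one stage, and rewards lie in $[0,1]$. A policy $\pi$ generates a trajectory $(S_h,A_h,R_h)_{h\in[H]}$, with expectation denoted by $\mathbb E_\pi$. Its value functions are $v^\pi$ and $q^\pi$. Those of an optimal policy $\pi^\star$ are $v^\star$ and $q^\star$. The *gap* of an action is
$$g(s,a)=v^\star(s)-q^\star(s,a)\in[0,H].$$

The learner runs episodes from $s_1$ and has no simulator. At each visited state $s$ it observes the features $\phi(s,a)\in\mathbb R^d$ of all actions. We use one parameter vector for all stages. Stagewise features of dimension $d_0$ are included by placing them in separate blocks, so that $d=d_0H$.

For $\theta\in\mathbb R^d$, the *greedy policy* $\pi_\theta$ takes an action maximizing $\langle\phi(s,a),\theta\rangle$, with ties broken in a fixed order. Call $\theta$ *regular* if $\langle\phi(s,a)-\phi(s,a'),\theta\rangle\ne0$ whenever $\phi(s,a)\ne\phi(s,a')$. The irregular vectors lie in finitely many hyperplanes.

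### 3.1 Assumptions and Problem Statement

The learner knows $L_1,L_2\ge1$ and an integer $r\ge1$. The number $\eta\ge0$ measures misspecification.

**Assumption 1 (Linear Optimal Action Differences).** All features have norm at most $L_1$, and some $\theta^\star$ with $\|\theta^\star\|\le L_2$ satisfies
$$\big|q^\star(s,a)-q^\star(s,a')-\langle\phi(s,a)-\phi(s,a'),\theta^\star\rangle\big|\le\eta\qquad\text{for all }s,a,a'.\tag{1}$$

Linear $q^\star$-realizability implies Assumption 1. The assumption also allows $q^\star$ to contain an arbitrary additive function of the state.

**Definition 1 (Gap Matrix).** For regular $\theta,\theta'$, let
$$G(\theta,\theta')=\mathbb E_{\pi_\theta}\sum_{h=1}^H g\big(S_h,\pi_{\theta'}(S_h)\big).$$
The *gap rank* is the rank of $G$.

The row determines which states are visited. The column determines which actions are scored at those states.

**Assumption 2 (Low Gap Rank).** The matrix $G$ is $H\eta$-close to rank $r$.

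No factorization of $G$, or class of possible factorizations, is given to the learner.

**Problem 1.** Under Assumptions 1 and 2, can a learner use $\mathrm{poly}(r,d,H,1/\epsilon)$ episodes to return, with probability at least $1-\delta$, a policy $\pi$ with $v^\star(s_1)-v^\pi(s_1)\le\epsilon$?

## 4 Result

The learner of Section 4.4 solves Problem 1. Below, $\tilde O$ and $\tilde\Theta$ suppress polylogarithmic factors in $r,d,H,L_1,L_2,1/\epsilon,1/\delta$ and, where relevant, $T$.

**Theorem 1.** Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. Suppose Assumptions 1 and 2 hold with
$$\eta\le\frac{\beta}{8H}=\tilde\Theta\Big(\frac{\epsilon}{H\sqrt r\,d^{3/2}}\Big),$$
where $\beta$ is defined in Appendix A. The learner runs at most $\tilde O(rd^2)$ deterministic policies, for a total of
$$\tilde O\big(r^2d^6H^4/\epsilon^2\big)$$
episodes. With probability at least $1-\delta$, it returns a greedy policy $\hat\pi$ with $v^\star(s_1)-v^{\hat\pi}(s_1)\le\epsilon$.

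The proof is in Section 5. The bound does not depend on the number of states or actions. The learner uses only the total reward of each episode. Running it at several accuracies simultaneously gives a regret bound (proof in Appendix E).

**Theorem 2.** Suppose Assumptions 1 and 2 hold with $\eta=0$. For every $T\ge2$ there is a learner whose policies $\pi_1,\dots,\pi_T$ satisfy, with probability at least $1-\delta$,
$$\sum_{t=1}^T\big(v^\star(s_1)-v^{\pi_t}(s_1)\big)=\tilde O\big(rd^3H^2\sqrt T\big).$$

We next relate gap rank to earlier conditions, explain how it can be tested, and define the learner.

### 4.1 Background Theory

Let $\pi^{\theta,h}$ be the *one-step deviation* that follows $\pi_\theta$ at stage $h$ and $\pi^\star$ at all other stages.

To define Bellman rank, take stagewise features and a product $\Theta_0$ of Euclidean balls of positive radius centered at the origin, one for each stage. Put $f_\theta(s)=\max_a\langle\phi(s,a),\theta\rangle$, with $f_\theta=0$ at the terminal state, and
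$$e_\theta(s,a)=\langle\phi(s,a),\theta\rangle-\mathbb E\big[R+f_\theta(S')\mid s,a\big].$$
For $\theta,\theta'\in\Theta_0$, the stage-$h$ Bellman error matrices of *Q-type* and *V-type* have entries
$$\mathbb E_{\pi_\theta}\,e_{\theta'}(S_h,A_h)\qquad\text{and}\qquad\mathbb E_{\pi_\theta}\,e_{\theta'}\big(S_h,\pi_{\theta'}(S_h)\big).$$
The Bellman rank of either type is the largest rank over stages.

**Lemma 1 (Sources of Low Gap Rank).** Let $k\ge1$.

1. Suppose that, for each $h<H$, some $k$-dimensional space of functions on $\mathcal S_h\times\mathcal A$ approximates $q^\star$ and every $q^{\pi^{\theta,h+1}}$ uniformly to within $\eta/2$. Then Assumption 2 holds with $r=kH$.
2. If the transition matrix of each stage has rank at most $k$, the gap rank is at most $kH$.
3. Suppose $q^\star=\langle\phi,\theta^\star\rangle$ with $\theta^\star\in\Theta_0$. If the Bellman rank of either type is at most $k$, the gap rank is at most $(k+1)H$.

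The proof is in Appendix B. Part 1 and Theorem 1 answer the question of Section 1, because the approximating space need not be known. Part 1 also contains the approximate $q^\pi$-realizability assumption of Weisz et al. (2023) and Tkachuk et al. (2024). Part 2 gives a guarantee for low-rank MDPs with unknown transition features and arbitrarily many actions. Part 3 contains linear Bellman completeness, under which each $e_\theta$ is linear in the stage's features and the Q-type rank is at most $d_0$.

The next proposition shows that these implications cannot be reversed. It also shows that the finite dimension $d$ plays an essential role in Theorem 1 (proof in Appendix C).

**Proposition 1.**

1. There are MDPs with $H=3$, linear $q^\star$, and gap rank one, in which the following are all $2^{\Omega(d)}$: both Bellman ranks, the transition rank, and the dimension spanned by the functions $q^\pi$.
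2. There is a family of two-action MDPs in which $q^\star$ belongs to a known class of size $2^H$, and the gap matrix over *all* deterministic policies has rank at most $H$, but finding a $1/2$-optimal policy with probability $1/2$ takes $\Omega(2^H)$ episodes.

Thus Theorem 1 has no analogue in which $d$ is replaced by the logarithm of the size of an arbitrary function class. In this respect gap rank differs from Bellman rank.

### 4.2 The Benefit of Linearity

For a trajectory $\tau$, define the *corrected return*
$$Y_\tau(\theta',\theta)=\sum_{h=1}^H\Big(R_h+\big\langle\phi(S_h,\pi_{\theta'}(S_h))-\phi(S_h,A_h),\,\theta\big\rangle\Big).\tag{2}$$
The vector $\theta'$ chooses a comparison action, and $\theta$ scores the comparison. For fixed $\theta'$, the corrected return is affine in $\theta$. At the true parameter it reveals the gap matrix.

**Lemma 2.** Let $\theta^\circ$ be regular and satisfy (1) with error $\eta^\circ$. For all regular $\theta,\theta'$,
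$$\big|v^\star(s_1)-\mathbb E_{\pi_\theta}Y_\tau(\theta',\theta^\circ)-G(\theta,\theta')\big|\le H\eta^\circ,\qquad 0\le G(\theta,\theta^\circ)\le H\eta^\circ.$$

*Proof.* The Bellman equation gives $g(S_h,A_h)=v^\star(S_h)-\mathbb E[R_h+v^\star(S_{h+1})\mid S_h,A_h]$. Summing over stages,
$$v^\star(s_1)=\mathbb E_{\pi_\theta}\sum_h\big(R_h+g(S_h,A_h)\big).$$
By (1), the $h$th inner product in $Y_\tau(\theta',\theta^\circ)$ is within $\eta^\circ$ of $g(S_h,A_h)-g(S_h,\pi_{\theta'}(S_h))$. Subtracting proves the first claim. For the second, greediness gives
$$0\le g(s,\pi_{\theta^\circ}(s))\le\big\langle\phi(s,\pi^\star(s))-\phi(s,\pi_{\theta^\circ}(s)),\theta^\circ\big\rangle+\eta^\circ\le\eta^\circ.\qquad\square$$

### 4.3 Intuition Behind our Learner

Ignore all errors for now. A candidate is a pair $(\theta,v)$, where $v$ is a guess for $v^\star(s_1)$. The true candidate passes two tests.

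- The mean of $Y_\tau(\theta,\theta)$ equals $v$ under every policy run so far.
- The matrix of means of $v-Y_\tau(\theta_j,\theta)$ has rank at most $r$. Its rows are the past policies, and its columns are the past comparison vectors $\theta_j$.

The learner runs the greedy policy of the candidate with the largest $v$ among those passing both tests. If that policy earns $v$, it is optimal.

The difficulty is to bound the number of failed rounds. Each test is nonlinear in $\theta$. Linearizing the second through its minors would take roughly $d^{\,r+1}$ dimensions. Moreover, Assumption 2 says nothing about the matrices of incorrect candidates.

Our argument uses *later* candidates to control earlier rounds. Write the $k$th candidate as $z_k=(\theta_k,v_k,1)\in\mathbb R^D$, with $D=d+2$. As $k$ increases, the space $\mathrm{span}\{z_j:j\ge k\}$ shrinks at most $D$ times. A long run therefore contains a long block of rounds over which this space does not shrink.

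Every candidate in that block is a combination of the same at most $D$ later candidates. Each of those passed the rank test on the whole block. Consequently, the matrix of errors that the block's candidates make on the block's data has rank at most $rD$. But this matrix is triangular with nonzero diagonal, because each candidate fit all earlier data and failed on its own. The block thus has at most $rD$ rounds, and the run has $O(rD^2)$ rounds. Lemma 4 makes this argument stable under noise.

### 4.4 Learner

Appendix A specifies a finite net $\Theta$ of regular vectors, a tolerance $\beta$, a batch size $n$, and a round limit $K$. Let $\mathcal D_i$ be the batch collected in round $i$, and define
$$\mathcal E_i(\theta';\theta,v)=v-\frac1n\sum_{\tau\in\mathcal D_i}Y_\tau(\theta',\theta).$$

**Optimization Problem 1 (round $k$).** Maximize $v$ over $(\theta,v)\in\Theta\times[0,H]$, subject to
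$$|\mathcal E_i(\theta;\theta,v)|\le\beta\quad\text{for all }i<k,\tag{3}$$
$$\big(\mathcal E_i(\theta_j;\theta,v)\big)_{i,j<k}\ \text{ is $\beta$-close to rank }r.\tag{4}$$

The feasible set is compact, so a maximizer exists whenever it is nonempty. In rounds $k=1,\dots,K$, the learner does the following.

1. Find a maximizer $(\theta_k,v_k)$.
2. Run $\pi_{\theta_k}$ for $n$ episodes. Call the batch $\mathcal D_k$ and its mean total reward $\hat J_k$.
3. If $v_k-\hat J_k\le\epsilon/2$, stop and return $\pi_{\theta_k}$.

If the problem is infeasible or the rounds run out, it returns an arbitrary greedy policy.

## 5 Proof of Theorem 1

We use two lemmas. The first says that a candidate close to the truth stays feasible (proof in Appendix D.1).

**Lemma 3 (Feasibility).** Under the conditions of Theorem 1, there is $\theta^\circ\in\Theta$ such that, with probability at least $1-\delta$, the following hold in every round $k$ that is reached. The pair $(\theta^\circ,v^\star(s_1))$ is feasible, and $|\hat J_k-v^{\pi_{\theta_k}}(s_1)|\le\beta/2$.

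The second is deterministic and is the main step (proof in Appendix D.2).

**Lemma 4 (Elimination under a Rank Constraint).** Take $D,L,\beta,K$ from Appendix A. There do not exist vectors $z_k,b_{ij}\in\mathbb R^D$, for $i,j,k\in[K]$, all of norm at most $L$, such that for every $k\in[K]$:

- (a) $|\langle b_{ik},z_k\rangle|\le\beta$ for all $i<k$;
- (b) $\langle b_{kk},z_k\rangle\ge\epsilon/2$;
- (c) the matrix $(\langle b_{ij},z_k\rangle)_{i,j<k}$ is $\beta$-close to rank $r$.

*Proof of Theorem 1.* Work on the event of Lemma 3. The optimization problem is then always feasible, and $v_k\ge v^\star(s_1)$.

**Bounding the error on stopping:** If the learner stops in round $k$, then
$$v^\star(s_1)-v^{\pi_{\theta_k}}(s_1)=\underbrace{v^\star(s_1)-v_k}_{\le\,0}+\underbrace{v_k-\hat J_k}_{\le\,\epsilon/2}+\underbrace{\hat J_k-v^{\pi_{\theta_k}}(s_1)}_{\le\,\beta/2}\le\epsilon.$$

**Bounding the number of rounds:** Suppose the stopping test fails in all $K$ rounds. Define
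$$x_{ij}=\frac1n\sum_{\tau\in\mathcal D_i}\sum_{h=1}^H\Big(\phi(S_h,\pi_{\theta_j}(S_h))-\phi(S_h,A_h)\Big),$$
$$b_{ij}=(-x_{ij},\,1,\,-\hat J_i),\qquad z_k=(\theta_k,\,v_k,\,1).$$
Then $\langle b_{ij},z_k\rangle=\mathcal E_i(\theta_j;\theta_k,v_k)$. The norms satisfy
$$\|b_{ij}\|\le2HL_1+1+H\le L,\qquad\|z_k\|\le(L_2+1)+H+1\le L.$$
Constraints (3) and (4) give conditions (a) and (c) of Lemma 4. Batch $k$ was collected by $\pi_{\theta_k}$, so $x_{kk}=0$ and $\langle b_{kk},z_k\rangle=v_k-\hat J_k>\epsilon/2$. This is condition (b), contradicting the lemma.

**Combining the bounds:** The learner stops within $K=\tilde O(rd^2)$ rounds and returns an $\epsilon$-optimal policy. It uses at most $Kn=\tilde O(r^2d^6H^4/\epsilon^2)$ episodes. $\square$

## 6 Limitations and Conclusions

We have shown that, for online sample efficiency, the low dimension asserted by linear $q^\pi$-realizability is useful even when the corresponding features are unknown. The learner's features need only describe how $q^\star$ differs between actions. The same learner covers Bellman-complete MDPs, low-rank MDPs with linear $q^\star$, and linear classes of low Bellman rank.

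The result is statistical. Optimization Problem 1 searches an exponentially large net and includes a rank constraint, and we have no efficient implementation. The polynomial factors are not optimized, and specialized learners have better rates in several of the cases covered. The learner also needs an upper bound on $r$.

The proof relies on choosing its $\tilde O(rd^2)$ data-collecting policies adaptively. We make no claim for a fixed offline dataset, where the lower bounds of Section 2 indicate further obstacles. Finally, low gap rank is sufficient but not necessary, since deterministic systems with linear $q^\star$ are learnable without it.

## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.
- *Computationally efficient reinforcement learning under linear Bellman completeness.* arXiv:2612.08768, 2026.
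- S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: A structural framework for provable generalization in RL. *ICML*, 2021.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- N. Golowich and A. Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. *COLT*, 2024a.
- N. Golowich and A. Moitra. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. *RLC*, 2024b.
- Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*, 2024.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
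- C. Jin, Q. Liu, and S. Miryoosefi. Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms. *NeurIPS*, 2021.
- S. Karimi and X. Tan. Computational hardness of reinforcement learning with partial $q^\pi$-realizability. *NeurIPS*, 2025.
- Y. Ke, Z. Zhang, and R. Wang. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716, 2026.
- A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.
- H. Liu, B. Snyder, and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
- Z. Mhammedi. Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions. *COLT*, 2025.
- S. Murphy. Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society B*, 2003.
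- J. Robins. Optimal structural nested models for optimal sequential decisions. *Second Seattle Symposium in Biostatistics*, 2004.
- D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- V. Tkachuk, G. Weisz, and Cs. Szepesvári. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. arXiv:2405.16809, 2024.
- V. Tkachuk, Cs. Szepesvári, and X. Tan. Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability. *COLT*, 2026.
- Y. Wang, R. Wang, and S. Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. *NeurIPS*, 2021.
- G. Weisz, P. Amortila, and Cs. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*, 2021a.
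- G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, and Cs. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*, 2021b.
- G. Weisz, A. György, and Cs. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*, 2023.
- Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. *NeurIPS*, 2013.
- A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. *ICML*, 2020.
- Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.

# Appendix

## A Parameter Settings and Notation

Set $D=d+2$, $p=rD$, and $L=4HL_1L_2$. Let $m$ be the least positive integer with
$$2^m>\big(1+64\,p\,m^2L^4/\epsilon^2\big)^p.\tag{5}$$
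Then $m=O(p\log(pL/\epsilon))=\tilde O(rd)$. The remaining parameters are
$$\begin{aligned}
\gamma&=\frac{\epsilon}{4\sqrt m}, & \beta&=\frac{\gamma}{2D+1}=\tilde\Theta\Big(\frac{\epsilon}{\sqrt r\,d^{3/2}}\Big),\\[2pt]
N&=\big\lceil D\log_2(L^2/\beta)\big\rceil, & K&=mN=\tilde O(rd^2),\\[2pt]
\xi&=\frac{\beta}{16HL_1}, & n&=\Big\lceil\frac{72H^4}{\beta^2}\log\frac{2K|\Theta|}{\delta}\Big\rceil=\tilde O\Big(\frac{rd^4H^4}{\epsilon^2}\Big).
\end{aligned}$$
Note that $\beta\le\gamma\le\epsilon\le H\le L$ and $\xi\le1$.

To construct $\Theta$, take a $\xi/2$-net of the ball of radius $L_2$ with at most $(1+4L_2/\xi)^d$ points. Translate it by a uniformly random vector of norm at most $\xi/2$. With probability one, all resulting points are regular, and we condition on such a translation. The points have norm at most $L_2+1$ and cover the original ball to accuracy $\xi$.

## B Proof of Lemma 1

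Write $G=\sum_hG_h$, where $G_h(\theta,\theta')=\mathbb E_{\pi_\theta}\,g(S_h,\pi_{\theta'}(S_h))$. All rows of $G_1$ are equal, so its rank is at most one.

**Parts 1 and 2.** For $h\ge2$ and $(s,a)\in\mathcal S_{h-1}\times\mathcal A$, put
$$w_{\theta'}(s,a)=\mathbb E\big[g(S',\pi_{\theta'}(S'))\mid s,a\big]=q^\star(s,a)-q^{\pi^{\theta',h}}(s,a).$$
Then $G_h(\theta,\theta')=\mathbb E_{\pi_\theta}w_{\theta'}(S_{h-1},A_{h-1})$. In Part 1, all the functions $w_{\theta'}$ are uniformly within $\eta$ of one $k$-dimensional space. Hence $G_h$ is $\eta$-close to rank $k$. In Part 2, they lie in the column space of the transition matrix, so $G_h$ has rank at most $k$. Summing over $h$ proves both parts.

**Part 3.** Let $Q_h(\theta,\theta')=\mathbb E_{\pi_\theta}\,q^\star(S_h,\pi_{\theta'}(S_h))$. The matrix $G_h+Q_h$ has identical columns, so $\operatorname{rank}G_h\le\operatorname{rank}Q_h+1$. It suffices to show that $\operatorname{rank}Q_h\le k$ for $h\ge2$. Positive scaling does not change a greedy policy. We may therefore assume that $\theta$ and $2\theta'$ lie in the interior of $\Theta_0$.

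For Q-type rank, let $u$ be $\theta^\star$ with every block except block $h$ set to zero. Since $\theta'$ is regular and the MDP is finite, $\pi_{\theta'+tu}=\pi_{\theta'}$ and $\theta'+tu\in\Theta_0$ for all sufficiently small $t>0$. For $s\in\mathcal S_{h-1}$ this gives
$$e_{\theta'}(s,a)-e_{\theta'+tu}(s,a)=t\,\mathbb E\big[q^\star(S',\pi_{\theta'}(S'))\mid s,a\big].$$
So every column of $Q_h$ lies in the column space of the Q-type matrix of stage $h-1$.

For V-type rank, let $\theta^{(c)}\in\Theta_0$ be $\theta^\star$ with block $h$ replaced by $c$ times block $h$ of $\theta'$, where $c\in\{1,2\}$. For $s\in\mathcal S_h$ we have $\pi_{\theta^{(c)}}(s)=\pi_{\theta'}(s)$ and
$$e_{\theta^{(c)}}(s,\pi_{\theta'}(s))=c\,f_{\theta'}(s)-q^\star(s,\pi_{\theta'}(s)).$$
In the V-type matrix of stage $h$, column $\theta^{(2)}$ minus twice column $\theta^{(1)}$ is therefore column $\theta'$ of $Q_h$. $\square$

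## C Proof of Proposition 1

**Part 1.** Choose $M=2^{\Omega(k)}$ unit vectors $x_1,\dots,x_M\in\mathbb R^k$ with pairwise inner products at most $1/2$, and let $\mathcal A=[M]$. The MDP is as follows.

- At $s_1$, action $i$ leads to state $u_i$.
- At $u_i$, action 1 leads to $w$, and every other action leads to $w'$.
- At $w$, action 1 pays 1. At $w'$, every action pays 1. All other rewards are zero.

Use stagewise features in $\mathbb R^{k+2}$, so $d=3(k+2)$. Set $\phi(s_1,i)=(1,x_i,0)$, $\phi(u_i,1)=(1,x_i,1)$, and $\phi(w,a)=0$ for $a\ne1$. Every other pair has feature $(1,0,0)$. Then $q^\star$ is the first coordinate.

Only $w$ has an action with positive gap. Thus $G(\theta,\theta')=\mathbb P_{\pi_\theta}(S_3=w)\,g(w,\pi_{\theta'}(w))$, which has rank one.

The first transition matrix has rank $M$. For $I\subseteq[M]$, consider the policy that takes action 1 at $u_i$ exactly when $i\in I$, and takes action 2 at $w$. It has $q^\pi(s_1,i)=1-\mathbf 1\{i\in I\}$. These functions span $M$ dimensions.

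Let $\Theta_0$ be the product of balls of radius 2. A greedy policy with first block $(0,x_i,0)$ visits $u_i$. Let $\theta^j$ have second block $(0,x_j,-1/2)$ and other blocks zero. Then $f_{\theta^j}(u_i)=\frac12\mathbf 1\{i=j\}$. The Q-type matrix of stage 1 contains $-\frac12I_M$, and the V-type matrix of stage 2 contains $\frac12I_M$.

**Part 2.** We use the standard tree construction (see Krishnamurthy et al., 2016). The state is the string of actions taken so far. For an unknown $x\in\{0,1\}^H$, the final reward is 1 if the action string equals $x$, and all other rewards are zero. There are $2^H$ possible functions $q^\star$. Only the $H$ proper prefixes of $x$ have an action with positive gap, so the gap matrix has rank at most $H$.

Let $x$ be uniform, and couple a learner's run with its run when all rewards are zero. The runs coincide unless one of the $T$ strings played in the latter equals $x$, which has probability at most $T2^{-H}$. The output of the zero-reward run has value at least $1/2$ for at most two choices of $x$. The success probability is therefore at most $(T+2)2^{-H}$. $\square$

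## D Results Used in Section 5

### D.1 Proof of Lemma 3

Choose $\theta^\circ\in\Theta$ within distance $\xi$ of $\theta^\star$. It satisfies (1) with
$$\eta^\circ=\eta+2L_1\xi\le\beta/(4H)\le1.$$
Each inner product in $Y_\tau(\theta',\theta^\circ)$ has absolute value at most $H+\eta^\circ$. Hence $|Y_\tau(\theta',\theta^\circ)|\le3H^2$.

Given the history before batch $i$, its $n$ trajectories are independent draws under $\pi_{\theta_i}$. For fixed $\theta'\in\Theta$, Hoeffding's inequality shows that
$$\Big|\frac1n\sum_{\tau\in\mathcal D_i}Y_\tau(\theta',\theta^\circ)-\mathbb E_{\pi_{\theta_i}}Y_\tau(\theta',\theta^\circ)\Big|\le\frac\beta2\tag{6}$$
fails with probability at most $2\exp(-n\beta^2/(72H^4))\le\delta/(K|\Theta|)$. With probability at least $1-\delta$, (6) thus holds for every batch and every $\theta'\in\Theta$. This includes vectors $\theta'$ selected after the batch was collected.

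Taking $\theta'=\theta_i$ in (6) gives the claim about $\hat J_i$, because the correction terms vanish. Combining (6) with Lemma 2 gives
$$\big|\mathcal E_i(\theta';\theta^\circ,v^\star(s_1))-G(\theta_i,\theta')\big|\le3\beta/4\qquad\text{for all }\theta'\in\Theta.\tag{7}$$
For $\theta'=\theta^\circ$, Lemma 2 also gives $0\le G(\theta_i,\theta^\circ)\le\beta/4$, which proves (3). By Assumption 2, the matrix $(G(\theta_i,\theta_j))_{i,j<k}$ is $\beta/8$-close to rank $r$. Together with (7), this proves (4). $\square$

### D.2 Proof of Lemma 4

We first show that a nearly triangular matrix with a large diagonal cannot have small rank.

**Lemma 5.** Let $W\in\mathbb R^{m\times m}$ have rank at most $p$ and entries bounded by $B$ in absolute value. Let $\gamma>0$. If $|W_{ik}|\le\gamma$ for all $i<k$, and $|W_{kk}|\ge\gamma\sqrt m$ for all $k$, then
$$2^m\le\big(1+mpB^2/\gamma^2\big)^p.$$

*Proof.* Among the bases of the row space formed by rows of $W$, choose one of largest volume. By Cramer's rule, every row has coefficients of absolute value at most one in this basis. After padding with zeros, we can write $W_{ik}=\langle x_i,y_k\rangle$ with $x_i,y_k\in\mathbb R^p$. Here $x_i$ holds the coefficients of row $i$, and $y_k$ holds the $k$th entries of the basis rows. Thus $\|x_i\|^2\le p$ and $\|y_k\|^2\le pB^2$.

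Let $\mu=\gamma^2/(pB^2)$ and $\Sigma_k=\mu I+\sum_{i<k}x_ix_i^\top$. Then
$$y_k^\top\Sigma_ky_k\le\gamma^2+(k-1)\gamma^2\le m\gamma^2\le\langle x_k,y_k\rangle^2.$$
By Cauchy–Schwarz, $x_k^\top\Sigma_k^{-1}x_k\ge1$. The matrix determinant lemma gives $\det\Sigma_{k+1}\ge2\det\Sigma_k$. Finally, the arithmetic–geometric mean inequality gives
$$2^m\mu^p\le\det\Sigma_{m+1}\le\big(\operatorname{tr}\Sigma_{m+1}/p\big)^p\le(\mu+m)^p.\qquad\square$$

*Proof of Lemma 4.* Suppose such vectors exist.

**Finding a stable block.** Let $\lambda=\beta/L$, and let $\mathbf e_1,\dots,\mathbf e_D$ be the standard basis. For $k\in[K+1]$, define
$$Z_k=\{z_j:k\le j\le K\}\cup\{\lambda\mathbf e_1,\dots,\lambda\mathbf e_D\},\qquad V_k=\max_{u_1,\dots,u_D\in Z_k}|\det(u_1,\dots,u_D)|.$$
We have $V_{K+1}=\lambda^D$, and Hadamard's inequality gives $V_1\le L^D$.

Split $[K]$ into $N$ consecutive blocks of length $m$. Some block $I=\{a,\dots,a+m-1\}$ satisfies
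$$V_a\le2V_{a+m}.\tag{8}$$
Otherwise $V_1>2^N\lambda^D\ge(L^2/\beta)^D\lambda^D=L^D$, which is impossible.

**Expressing the block through later vectors.** Let $u_1,\dots,u_D\in Z_{a+m}$ attain $V_{a+m}$. They form a basis, since $V_{a+m}\ge\lambda^D>0$. For $k\in I$, write $z_k=\sum_{l=1}^Dc_{kl}u_l$. Replacing any $u_l$ by $z_k$ produces a tuple of vectors from $Z_a$. Cramer's rule and (8) therefore give $|c_{kl}|\le2$.

For each $l$, there is an $I\times I$ matrix $M^l$ of rank at most $r$ with
$$|\langle b_{ij},u_l\rangle-M^l_{ij}|\le\beta\qquad\text{for all }i,j\in I.$$
Indeed, if $u_l=z_{k'}$ with $k'\ge a+m$, this follows from (c) for $k'$, because every index in $I$ is smaller than $k'$. If $u_l$ is a scaled standard basis vector, then $|\langle b_{ij},u_l\rangle|\le L\lambda=\beta$, and we take $M^l=0$.

**Obtaining a contradiction.** Define the $I\times I$ matrix
$$W_{ik}=\sum_{l=1}^Dc_{kl}M^l_{ik}.$$
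Each summand is $M^l$ with its columns rescaled, so $\operatorname{rank}W\le rD=p$. Moreover,
$$|W_{ik}-\langle b_{ik},z_k\rangle|\le2D\beta\qquad\text{for all }i,k\in I.$$
Conditions (a) and (b) now give
$$|W_{ik}|\le(2D+1)\beta=\gamma\quad(i<k),\qquad W_{kk}\ge\epsilon/2-\gamma\ge\epsilon/4=\gamma\sqrt m.$$
All entries of $W$ are bounded in absolute value by $L^2+\gamma\le2L^2$. Lemma 5 with $B=2L^2$ yields
$$2^m\le\big(1+64\,p\,m^2L^4/\epsilon^2\big)^p,$$
contradicting (5). $\square$

## E Proof of Theorem 2

Let $\Lambda=\lceil\log_2T\rceil$ and $\epsilon_\ell=H2^{-\ell}$. For $\ell\in[\Lambda]$, let $\beta_\ell$ and $K_\ell$ be the parameters of Appendix A at accuracy $\epsilon_\ell$. Use a single net $\Theta$, with $\xi=\min_\ell\beta_\ell/(16HL_1)$, and set
$$n_\ell=\big\lceil72H^4\beta_\ell^{-2}\log(2T|\Theta|/\delta)\big\rceil.$$

The learner keeps one list of candidate–batch pairs for each level $\ell$. At the start of a round, it selects $(\theta,v)$ with the largest $v$ subject to (3) and (4) for every list, using tolerance $\beta_\ell$ for list $\ell$. Then, for $\ell=1,2,\dots$, it collects a fresh batch of $n_\ell$ episodes with $\pi_\theta$. At the first level whose batch has mean total reward below $v-\epsilon_\ell/2$, it appends the candidate and that batch to list $\ell$ and ends the round. It halts after $T$ episodes in total. Since $n_\Lambda>T$, no round goes beyond level $\Lambda$. If the constraints become infeasible, it acts arbitrarily.

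At most $T$ batches are collected. The proof of Lemma 3 shows that, with probability at least $1-\delta$, the pair $(\theta^\circ,v^\star(s_1))$ is always feasible and every completed level-$\ell$ batch estimates its policy's value to within $\beta_\ell/2$. Work on this event.

Every candidate in list $\ell$ satisfied the constraints from the earlier entries of that list and failed on its own batch. As in Section 5, Lemma 4 shows that the list has fewer than $K_\ell$ entries. The number of rounds is therefore at most
$$\bar K=1+\sum_\ell K_\ell=\tilde O(rd^2).$$

A policy run at level $\ell\ge2$ has passed the test at level $\ell-1$, so its suboptimality is at most $\epsilon_{\ell-1}=2\epsilon_\ell$. The same bound holds at level 1, where $2\epsilon_1=H$. Level $\ell$ accounts for at most $\min\{T,\bar Kn_\ell\}\le\sqrt{T\bar Kn_\ell}$ episodes. Since $n_\ell\epsilon_\ell^2=\tilde O(rd^4H^4)$, the regret is at most
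$$\sum_{\ell=1}^{\Lambda}2\epsilon_\ell\sqrt{T\bar Kn_\ell}=\tilde O\big(rd^3H^2\sqrt T\big).\qquad\square$$
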